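\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Deq}{\Delta_{\mathrm{eq}}}

\title{Gibbs Search for Profile Likelihood Biclustering:\\
Saddle Escape and Equitable Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency theorems for profile likelihood biclustering concern a global
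maximizer, but in practice the criterion is optimized by relabeling individual
rows and columns. We analyze one such search: the Gibbs sampler at a suitable
fixed temperature, started anywhere and stopped at a random time, on an
$m\times n$ matrix with $m\asymp n$. Suppose that the noise is small in cut
norm and not too large in Frobenius norm. For every smooth criterion of the
label proportions and block sums, we prove that slightly more than $(m+n)^2$
updates suffice to meet, approximately, the first- and second-order conditions
for a local maximum of the \emph{population} criterion. We apply this to the
profile likelihood with sufficiently many labels and a balance penalty, merging
the labels at the end. For a fixed block model there is a dichotomy. If the
model has no nontrivial equitable partition, the search is consistent from
every start. Otherwise some starts need superpolynomial time. A small
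tie-breaking term removes the obstruction. With it, the search is consistent
for every identifiable block model with independent entries whose means and
average variance are $O(\rho)$, where $\rho\le1$ is the scale of the signal and
$\rho n\to\infty$. The likelihood may be misspecified.
\end{abstract}

\section{Introduction}

Consider an $m\times n$ data matrix whose rows and columns fall into unobserved
classes, so that the mean of an entry depends only on its two classes. Flynn
and Perry \cite{FP} proved that maximizing a profile likelihood recovers these
classes, even when the likelihood is wrong. Their argument follows Bickel and
Chen \cite{BC}: the criterion is uniformly close to a population criterion, and
the truth maximizes the latter. The global maximizer is out of reach, so they
compute with a local search of Kernighan--Lin type \cite{KL} and many random
starts. Their theory says nothing about the labeling this search returns, or
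about how long it runs.

Uniform closeness seems ill suited to such questions. One relabeling changes
the criterion by about $1/n$, far less than the distance between the sample and
population criteria. The population criterion has bad local maxima of its own.
Moreover, the block means are estimated from the current labels, so an
uninformative labeling produces an uninformative model.

Our first result is an algorithmic counterpart of the Bickel--Chen argument
(Theorem~\ref{T:transfer}). Put $N=m+n$. For any smooth criterion, the
single-site Gibbs sampler at a suitable temperature reaches approximate
second-order stationary points of the population criterion, from any start, as
soon as the number of updates is large compared with $N^2$. The bound holds in
finite samples. It depends on the noise only through a cut norm and a Frobenius
norm, and it does not require the chain to mix.

Our second result determines when this search succeeds for the profile
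likelihood, fitted with many labels of nearly equal size. It is consistent from
every start if the block model has no nontrivial equitable partition, that is,
no grouping of the classes in which classes of the same group have the same
average over each group on the other side (Theorem~\ref{T:consistency}). If
there is such a partition, some starts are trapped for superpolynomial time.
When all row classes have the same average, and so do all column classes, a
uniformly random start is trapped (Theorem~\ref{T:trap}).

Our third result is that a small linear tie-breaking term removes these traps.
The search is then consistent from every start for every identifiable block
model with independent entries, under a second moment condition and the
sparsity condition $\rho n\to\infty$ (Corollary~\ref{C:sampling}). The mean
matrix is unknown, and it need not be assortative or of full rank. The numbers
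of classes may grow like a small power of $\rho n$.

The guarantees known to us for local search from an uninformative start concern
special models. Jerrum and Sorkin \cite{JS}, Carson and Impagliazzo \cite{CI}
and Cohen-Addad et al.\ \cite{CKMS} treat two planted communities of equal
size, and \cite{CMS} treats a parallel algorithm for planted partitions. The
closest work is that of Liu et al.\ \cite{LMRRW}, who introduced locally
stationary distributions and proved weak recovery by Glauber dynamics for two
communities and for the spiked Wigner model. Rajaraman and Wu \cite{RW}
sharpened the second result and reduced the number of updates to about $N^3$.
Both papers cover a constant signal-to-noise ratio, use a rank-one signal, and
need a mixing theorem for the noise part of the model. We borrow their entropy
dissipation step and replace the mixing theorem by an inequality that holds for
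every spin system (Lemma~\ref{L:saddle}). On the negative side, Bhamidi et al.\
\cite{BGH} show that a chain driven by modularity can take exponential time
with three or more communities, and observe that a balance constraint removes
their obstruction. Mukherjee et al.\ \cite{MSWY} show that estimating the
parameters can drive mean-field iterations to uninformative points. Zhuo and
Gao \cite{ZG} prove rapid mixing of a Metropolis chain from a good initial
labeling. Spectral initialization followed by refinement \cite{ZA,LWY} has
better error rates than ours under specific distributions, but does not explain
what the search achieves unaided. In continuous optimization, saddle escape by
noisy gradient methods was analyzed in \cite{GHJY,ZLC}.

Section~\ref{S:setup} defines the search and the criteria, and
Section~\ref{S:heuristic} explains the argument informally.
Section~\ref{S:results} states the results, and Section~\ref{S:discussion}
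discusses their limits. The appendix contains the proofs.

\section{Search problem and criterion functions}\label{S:setup}

Let $Y\in\R^{m\times n}$ be the data, rescaled so that the signal is of order
one. For a sparse matrix $X$ with means of order $\rho$, we take $Y=X/\rho$ as
in \cite{FP}. Let $c\in[K]^m$ and $d\in[L]^n$ be the class vectors, with
positive class proportions $p$ and $q$. Let $M=[\mu_{ab}]$ be the $K\times L$
mean matrix, and put $\mu_*=\max|\mu_{ab}|$ and $W_{ij}=Y_{ij}-\mu_{c_id_j}$.
We measure the noise by
\begin{equation}\label{E:eps}
\eps=\max\Big\{\frac1{mn}\max_{u\in[-1,1]^m,\ v\in[-1,1]^n}u^TWv,\quad
\frac{\|Y\|_F}{N^{3/2}},\quad \frac1{\sqrt N}\Big\}.
\end{equation}
Except in Corollary~\ref{C:sampling}, $Y$ is a fixed matrix, and all
probabilities refer to the search.

We call the $N$ rows and columns \emph{sites}. A labeling $x=(g,h)$ gives each
site one of $R\ge2$ labels, and $x^{i\to k}$ is $x$ with the label of site $i$
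changed to $k$. The statistics of a labeling are $S(x)=(\hat p,\hat q,B)$,
where $\hat p$ and $\hat q$ are the row and column label proportions and
\[
B_{kl}=\frac1{mn}\sum_{i,j}Y_{ij}\,\I(g_i=k,\ h_j=l).
\]
A \emph{criterion} is a function $\Psi$ of these statistics. Given an inverse
temperature $\lambda\ge1$ and a budget $T$, the procedure is as follows.
\begin{enumerate}
\item Take any labeling $x_0$, and draw $t$ uniformly from $\{0,\dots,T-1\}$.
\item Repeat $t$ times: choose a site $i$ uniformly, and give it label $k$ with
probability proportional to $\exp\{\lambda N\Psi(S(x^{i\to k}))\}$, where $x$
is the current labeling. Call the result $x_t$.
\item Form the $R\times R$ matrix of block means $B_{kl}/(\hat p_k\hat q_l)$,
with $0/0=0$. Merge the row labels into $K$ groups by single linkage on its
rows, in the maximum norm. Merge the column labels into $L$ groups likewise.
\end{enumerate}
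We write $\err$ for the proportion of misclassified rows plus the proportion of
misclassified columns, minimized over permutations of the groups. Only the last
step uses $K$ and $L$.

The confusion matrices are $C_{ak}=m^{-1}\sum_i\I(c_i=a,g_i=k)$ and
$D_{bl}=n^{-1}\sum_j\I(d_j=b,h_j=l)$. We stack them into one array
$z=z(x)=(C,D)$, with entries $z_{ak}$ indexed by all $K+L$ classes. It lies in
the set $\cZ$ of nonnegative arrays with row sums $(p,q)$. Put
\[
\bar S(z)=(C^T\mathbf 1,\ D^T\mathbf 1,\ C^TMD),\qquad G(z)=\Psi(\bar S(z)).
\]
Each entry of $S(x)$ is within $\eps$ of the same entry of $\bar S(z(x))$, and
$G$ is the population criterion. Write $\partial_{ak}=\partial/\partial z_{ak}$.
The failure of $z$ to meet the conditions for a local maximum is measured by
$\Gamma=\Gamma_1+\Gamma_2$, where
\begin{align*}
\Gamma_1(z)&=\sum_{a,k}z_{ak}\Big\{\max_{k'}\partial_{ak'}G(z)-\partial_{ak}G(z)\Big\},\\
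\Gamma_2(z)&=\max\Big\{\nabla^2G(z)[w,w]:\ \textstyle\sum_kw_{ak}=0
\text{ and }|w_{ak}|\le z_{ak}\text{ for all }a,k\Big\}.
\end{align*}
Both terms are nonnegative, and both vanish at a local maximum of $G$ on $\cZ$.

The profile likelihood of \cite{FP} is
$F=\sum_{k,l}\hat p_k\hat q_lf(B_{kl}/(\hat p_k\hat q_l))$ for a convex $f$. It
is singular at empty labels, so we put a smooth floor under the proportions.
Fix a smooth $\gamma_0$ that is constant on $(-\infty,1/4]$, has
$0\le\gamma_0'\le1$, and equals the identity on $[1/2,\infty)$. Let
$\gamma(u)=\gamma_0(Ru)/R$. For $\tau\in[0,1]$, define
\begin{equation}\label{E:criterion}
\begin{split}
\Psi_\tau={}&\sum_{k,l}\gamma(\hat p_k)\gamma(\hat q_l)\,
f\Big(\frac{B_{kl}}{\gamma(\hat p_k)\gamma(\hat q_l)}\Big)\\
&-R^{3/2}\sum_k\big\{(\hat p_k-1/R)^2+(\hat q_k-1/R)^2\big\}
+\tau\sum_{k,l}\frac{kl}{R^2}B_{kl}.
\end{split}
\end{equation}
The first term equals $F$ whenever all label proportions are at least $1/(2R)$.
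The second is a quadratic balance penalty, of the kind used for annealing in
\cite{JAMS}. It replaces the lower bound on the label proportions imposed in
\cite{FP}. The third is the tie-breaking term, a linear-by-linear association
score \cite{Goodman}. Fitting too many clusters and then reducing them is
familiar from mixture models \cite{DS}. If we store the sums of each site over
the opposite labels, an update for $\Psi_\tau$ costs $O(R^2)$ operations plus
$O(1)$ for each nonzero entry of the chosen row or column.

Finally, let $\cP$ and $\cQ$ be partitions of $[K]$ and $[L]$. Their
\emph{defect} is the largest of the numbers
\[
\Big|\sum_{b\in\mathsf B}(\mu_{ab}-\mu_{a'b})q_b\Big|\quad(a,a'\in\mathsf A),
\qquad
\Big|\sum_{a\in\mathsf A}p_a(\mu_{ab}-\mu_{ab'})\Big|\quad(b,b'\in\mathsf B),
\]
over cells $\mathsf A\in\cP$ and $\mathsf B\in\cQ$. The pair is
\emph{equitable} if its defect is zero, and \emph{nontrivial} if some cell has
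two or more classes. Equitable pairs are the fixed points of colour refinement
\cite{GKMS}. Let $\Deq$ be the least defect of a nontrivial pair. For example,
$\Deq>0$ if the entries of $Mq$ are distinct and so are those of $M^Tp$. The
checkerboard $M=\big(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\big)$ with
equal proportions has $\Deq=0$.

\section{Heuristic justification}\label{S:heuristic}

This section is informal, and the proofs do not depend on it.

\paragraph{The search cannot stay at a saddle.}
The relative entropy of the chain with respect to its stationary law starts at
$O(\lambda N)$ and cannot become negative. So at a typical time, each label has
nearly its equilibrium conditional law. Now sum a function of each label,
centered at its conditional mean. In the second moment of this sum, the
diagonal terms contribute $O(N)$. The cross terms contribute about
$-\lambda N\,\nabla^2G[w,w]$, for a direction $w$ of our choice. A second
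moment is nonnegative, so the curvature is at most $O(1/\lambda)$. To leading
order the noise enters through bilinear forms, which the cut norm controls.

\paragraph{Many balanced labels force purity.}
When $R$ is large, each class is spread over many labels. If two classes share
two labels, we can exchange members without changing any label proportion.
Since $f$ is strictly convex, this is a direction of positive curvature unless
the column labels fail to distinguish the two classes. If the column labels do
distinguish them, the two classes share at most one label. Hence nearly all
labels respect the grouping of indistinguishable classes, on both sides. This
makes the grouping equitable.

\paragraph{Equitable partitions are traps unless ties are broken.}
In the checkerboard, suppose that the row and column labels each have
correlation $r$ with the classes. The block means then vary by $r^2$, and $F$
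gains only $r^4$. The gain $\lambda Nr^4$ competes with an entropy loss $Nr^2$,
which gives a barrier of order $N/\lambda$. The tie-breaking term gains
$\tau r^2$ in a suitable direction, and turns the trap into a saddle.

\section{Rigorous results}\label{S:results}

\subsection{Assumptions}

The result for general criteria needs one condition.
\begin{enumerate}
\item[(C1)] The criterion $\Psi$ is three times continuously differentiable.
The number $\Lambda\ge2$ bounds $R$, $\mu_*$, $N/m$ and $N/n$. It also bounds
the absolute values of $\Psi$ and its partial derivatives of order at most
three on the cube $\{\|S\|_\infty\le3(\mu_*+1)\}$.
\end{enumerate}
For the profile likelihood we use the following conditions. Let $\Delta$ be the
least distance, in the maximum norm, between two rows or two columns of $M$.
\begin{enumerate}
\item[(C2)] The function $f:\R\to\R$ has a bounded continuous third derivative,
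and $f''\ge c_f>0$ on the convex hull of the entries of $M$.
\item[(C3)] The gap $\Delta$ and all class proportions are at least $R^{-1/10}$.
\item[(C4)] Either $\tau\ge1/R$ or $\Deq\ge R^{-1/10}$.
\end{enumerate}
The Gaussian choice $f(\mu)=\mu^2/2$ satisfies (C2) for every $M$. The Poisson
and Bernoulli choices do so if the entries of $M$ lie in a compact interval
inside their domain and $f$ is modified outside that interval. Condition (C3)
holds for any fixed identifiable model once $R$ is large.

\subsection{General criteria}

\begin{theorem}\label{T:transfer}
There is an absolute constant $A$ such that, under (C1), for every
$\lambda\ge1$, every $T\ge1$ and every $x_0$,
\[
\E\,\Gamma(z(x_t))\le\Lambda^A\Big\{\frac1\lambda+\sqrt{\lambda\eps}
+\frac{N^2}T+\frac{(K+L)\log N}{\sqrt N}\Big\}.
\]
\end{theorem}

The useful range is $1\ll\lambda\ll1/\eps$. The numbers of classes appear only
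in the last term, so the theorem has content without any modeling assumption.
Indeed, by the weak regularity lemma \cite{FK}, every matrix with bounded
entries has a block approximation with $K,L\le N^{1/4}$ and
$\eps=O((\log N)^{-1/2})$.

\subsection{Consistency}

\begin{theorem}\label{T:consistency}
There is an absolute constant $A$ with the following property. Assume
(C2)--(C4), and let $R\ge R_0$, where $R_0$ depends only on $f$, $c_f$ and
upper bounds for $\mu_*$, $N/m$ and $N/n$. Then for every $\lambda\ge1$, every
$T\ge1$ and every $x_0$, the procedure with criterion $\Psi_\tau$ satisfies
\[
\E\,\err\le R^A\Big\{\frac1\lambda+\sqrt{\lambda\eps}+\frac{N^2}T\Big\}^{1/4}.
\]
\end{theorem}

\begin{corollary}\label{C:sampling}
Let $X$ have independent entries with $\E X_{ij}=\rho\mu_{c_id_j}$ and
$\sum_{i,j}\Var(X_{ij})=O(\rho mn)$. Suppose that $m\asymp n$, $\rho\le1$,
$\rho N\to\infty$ and $\mu_*=O(1)$, and that (C2) holds with fixed $f$ and
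$c_f$. Run the procedure on $Y=X/\rho$ with $\lambda=(\rho N)^{1/6}$ and
$\tau=1/R$, from any start, which may depend on $X$.
\begin{enumerate}
\item[(i)] If $\Delta$ and the class proportions are bounded away from zero,
then the choices $R=\lceil\log\log(\rho N)\rceil$ and
$T=\lceil N^2\log(\rho N)\rceil$ give $\E\,\err\to0$.
\item[(ii)] There is an absolute constant $c_0>0$ such that the choices
$R=\lceil(\rho N)^{c_0}\rceil$ and $T=\lceil N^2(\rho N)^{1/6}\rceil$ give
$\E\,\err=O((\rho N)^{-c_0})$ whenever (C3) holds. Here $K$ and $L$ may grow.
\end{enumerate}
\end{corollary}

Part (i) gives, for a computed estimator, the conclusion that \cite{FP} obtains
for the global maximizer. The condition $\rho N\to\infty$ cannot be dropped,
since otherwise a Bernoulli matrix has a positive proportion of empty rows. The
corollary also holds for the adjacency matrix of an undirected block model, as
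noted in its proof.

\subsection{Equitable partitions}

\begin{theorem}\label{T:trap}
Fix $(p,q,M)$ with $\Deq=0$, a function $f$ satisfying (C2), and a sufficiently
large $R$. Consider a sequence of matrices with $m\asymp n$ and with class
proportions $p+O(\eps)$ and $q+O(\eps)$. Let $\tau=0$, $\lambda\to\infty$ and
$\lambda^2\eps\to0$. There are a constant $c_*>0$ and distributions for $x_0$
such that the following holds with probability tending to one. For all
$t\le\exp(c_*N/\lambda)$, every way of merging the labels of $x_t$ has
$\err\ge c_*$. If $Mq$ and $M^Tp$ are constant vectors, then $x_0$ can be taken
uniformly distributed over all labelings.
\end{theorem}

Since $\eps\ge N^{-1/2}$, this time exceeds $\exp(N^{3/4})$ for large $N$.
Theorems~\ref{T:consistency} and~\ref{T:trap} together give the dichotomy. Fix
a model and a large $R$, and let $\lambda$ and $\eps$ be as in
Theorem~\ref{T:trap}. Then the search for $\Psi_0$ is consistent from every
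start in polynomial time if and only if the model has no nontrivial equitable
pair. When it has none, any budget with $T/N^2\to\infty$ suffices.

\section{Discussion}\label{S:discussion}

To prove that a maximizer is consistent, one locates the global maxima of the
population criterion. Theorem~\ref{T:transfer} shows that to prove the Gibbs
search consistent, it is enough to locate the approximate second-order
stationary points of the same function. For the balanced profile likelihood
with many labels, equitable partitions are the only obstruction, and a
tie-breaking term removes it.

The results do not cover the greedy algorithm of \cite{FP} with exactly $K$ and
$L$ labels. Nor do they cover the posterior temperature, where $\lambda$ is of
order $\rho N$. We have not optimized the constants, and the values of $R_0$
and $A$ that the proofs give are much too large to guide practice. We report no
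experiments. We do not know whether a nearly linear number of updates suffices
under our assumptions.

\appendix
\section{Proofs and technical results}

\subsection{An inequality for saddles}

Let $\pi\propto e^H$ be any positive distribution on $[R]^N$. Write
$P_i(\cdot\,|\,x)$, $\E_i$ and $\Var_i$ for the conditional law, mean and
variance given all labels except $x_i$. Put
\[
\cE_i(\psi)=\E_\pi\Var_i(\psi),\qquad \cE(\psi)=\sum_i\cE_i(\psi).
\]
For $i\ne j$, let $J_{ij}(x)$ be the $R\times R$ matrix with entries
\[
J_{ij}(x)_{kl}=H(x^{i\to k,\,j\to l})-H(x^{i\to k})-H(x^{j\to l})+H(x).
\]
Let $|J_{ij}|$ be the largest absolute entry of this matrix over all values of
$x_i$ and $x_j$. It depends only on the other labels, and for each $x$ it is at
most $4\max_{k,l}|J_{ij}(x)_{kl}|$.

For a probability vector $\sigma$ and $\xi\in[-1,1]^R$, define
$v(\sigma;\xi)_k=\sigma_k(\xi_k-\sigma^T\xi)$. This vector sums to zero and has
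$\ell_1$ norm at most one. It is $3$-Lipschitz in $\sigma$ for the $\ell_1$
norm. Given fixed vectors $\xi_i\in[-1,1]^R$, put
\[
v_i(x)=v(P_i(\cdot\,|\,x);\xi_i),\qquad Q_{ij}(x)=v_i(x)^TJ_{ij}(x)\,v_j(x).
\]

\begin{lemma}\label{L:saddle}
There is an absolute constant $C_0$ such that, for every set $I$ of sites and
every function $\psi$,
\[
\E_\pi\Big[\psi^2\sum_{i\ne j\in I}\big(Q_{ij}-C_0|J_{ij}|^2\big)\Big]
\le N\,\E_\pi\psi^2+C_0N\,\cE(\psi).
\]
\end{lemma}

For constant $\psi$, the proof expands the second moment of a pseudolikelihood
score, a quantity studied by Chatterjee \cite{Chatterjee}. The point of the
lemma is that a general $\psi$ costs only its Dirichlet form.

\begin{proof}
Let $s_i=\xi_i(x_i)-\E_i[\xi_i(x_i)]$, and expand
$0\le\E_\pi(\sum_{i\in I}s_i\E_i\psi)^2$. Each diagonal term is at most
$\E_\pi\psi^2$, because $\E_is_i^2\le1$. For $i\ne j$, fix the other labels,
write $\langle\cdot\rangle$ for the conditional mean over $(x_i,x_j)$, and let
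$\delta=|J_{ij}|$. It suffices to prove that, for an absolute constant $C$,
\begin{equation}\label{E:pair}
\langle s_is_j\,\E_i\psi\,\E_j\psi\rangle\le-\langle\psi^2Q_{ij}\rangle
+C\delta^2\langle\psi^2\rangle+C\langle\Var_i\psi+\Var_j\psi\rangle.
\end{equation}
The left side is at most $4\langle\psi^2\rangle$, and $|Q_{ij}|\le\delta$. So
\eqref{E:pair} holds if $\delta>1$. Assume that $\delta\le1$.

Take any labeling $x^\circ$ that has the fixed values at the other sites. Let
$\alpha,\beta,J,v_i,v_j$ be the values of $P_i,P_j,J_{ij},v_i,v_j$ at
$x^\circ$. The conditional law of $(x_i,x_j)$ is proportional to
$\alpha_k\beta_le^{J_{kl}}$. Hence the law of $x_i$ given $x_j$ is within
$O(\delta)$ of $\alpha$ in $\ell_1$, and
\[
\E[\xi_j(x_j)\mid x_i=k]=\beta^T\xi_j+(Jv_j)_k+O(\delta^2).
\]
Now $s_i$ is orthogonal to every function of $x_j$, and $|(Jv_j)_k|\le\delta$.
Therefore
\begin{equation}\label{E:cov}
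\langle s_is_j\rangle=-\langle s_i\,(Jv_j)_{x_i}\rangle+O(\delta^2)
=-Q_{ij}(x^\circ)+O(\delta^2).
\end{equation}

Write $\psi=\bar\psi+\psi_0$ with $\bar\psi=\langle\psi\rangle$, and let
$V=\langle\psi_0^2\rangle$. Since \eqref{E:cov} holds for every $x^\circ$,
\[
\bar\psi^2\langle s_is_j\rangle
=\langle\psi^2\rangle\langle s_is_j\rangle+O(V)
=-\langle\psi^2Q_{ij}\rangle+O(\delta^2\langle\psi^2\rangle+V).
\]
Next, $\E_js_j=0$ and $|s_i-\E_js_i|=O(\delta)$, so
\[
\bar\psi\langle s_is_j\E_j\psi_0\rangle
=\bar\psi\langle(s_i-\E_js_i)s_j\E_j\psi_0\rangle
=O(\delta|\bar\psi|V^{1/2})=O(\delta^2\langle\psi^2\rangle+V).
\]
The same holds with $i$ and $j$ exchanged. The remaining term,
$\langle s_is_j\E_i\psi_0\E_j\psi_0\rangle$, is $O(V)$.

Finally, $V\le\langle\Var_i\psi+\Var_j\psi\rangle$ for the product law
$\alpha\otimes\beta$, by the Efron--Stein inequality. Each of these three terms
is the squared $L^2$ distance from $\psi$ to a fixed subspace, and the actual
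law has density between $e^{-2}$ and $e^2$ with respect to
$\alpha\otimes\beta$. So $V\le e^4\langle\Var_i\psi+\Var_j\psi\rangle$ for the
actual law, and \eqref{E:pair} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{T:transfer}}

In this subsection, $\lesssim$ and $O(\cdot)$ hide a factor $\Lambda^C$ with
$C$ absolute, and $|\cdot|_1$ is the entrywise $\ell_1$ norm. Every partial
derivative of $G$ of order at most three is $O(1)$ on $\cZ$, and $|z|_1=2$.
Thus $\Gamma\lesssim1$, and we may assume that $\lambda\eps\le1$ and
$T\ge N^2$.

Let $H=\lambda N\,\Psi\circ S$ and $\pi\propto e^H$. The search is reversible
for $\pi$, with transition operator $N^{-1}\sum_i\E_i$. Let $\nu$ be the law of
$x_t$ at the random time $t$, and put $\varphi=(\nu/\pi)^{1/2}$.

Write $a(i)$ for the class of site $i$. For a class $a$, let $n_a=m$ if it is a
row class and $n_a=n$ otherwise. Let $\omega_a$ be its proportion, so that it
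has $n_a\omega_a$ sites. Define probability vectors $\sigma_a(z)$ and a
residual $r(z)$ by
\[
\sigma_{ak}(z)\propto\exp\{\lambda(N/n_a)\,\partial_{ak}G(z)\},\qquad
r_{ak}(z)=z_{ak}-\omega_a\sigma_{ak}(z).
\]

\subsubsection{First-order conditions}

The first lemma is a discrete-time form of the dissipation bound in
\cite{LMRRW}.

\begin{lemma}\label{L:dissipation}
$\cE(\varphi)\lesssim\lambda N^2/T$.
\end{lemma}

\begin{proof}
If $\psi\ge0$ and $\E\psi^2=1$, Jensen's inequality gives
$\E[\psi^2\log\psi^2]\ge-2\log\E\psi\ge\Var\,\psi$. Let $\varphi_u^2$ be the
density after $u$ updates, and let
$\mathcal K_u=\E_\pi[\varphi_u^2\log\varphi_u^2]$. Then
$\varphi_{u+1}^2=N^{-1}\sum_i\E_i\varphi_u^2$. By convexity, and by the
inequality above applied conditionally,
\[
\mathcal K_{u+1}\le\frac1N\sum_i\E_\pi\big[\E_i\varphi_u^2\,\log\E_i\varphi_u^2\big]
\le\mathcal K_u-\cE(\varphi_u)/N.
\]
Also $\mathcal K_T\ge0$ and
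$\mathcal K_0\le2\max|H|+N\log R\lesssim\lambda N$. So
$\sum_{u<T}\cE(\varphi_u)\lesssim\lambda N^2$. Since
$(\sqrt y-\sqrt{y'})^2$ is jointly convex, $\cE(\psi)$ is a convex function of
$\psi^2$ for $\psi\ge0$. Averaging over $u$ gives the result.
\end{proof}

For a row $i$, define $b_i\in\R^R$ by $b_{il}=n^{-1}\sum_jY_{ij}\I(h_j=l)$, and
let $\zeta_i=|b_i-(MD)_{c_i\cdot}|_1$. Define both symmetrically for columns.
By \eqref{E:eps},
\begin{equation}\label{E:zeta}
\sum_i\zeta_i\le R\eps N\qquad\text{for every }x.
\end{equation}
Let $e_k$ be the $k$th unit vector. Relabeling row $i$ changes the statistics by
\[
\delta_i^k=S(x^{i\to k})-S(x)
=m^{-1}\big(e_k-e_{x_i},\ 0,\ (e_k-e_{x_i})b_i^T\big),
\]
and there is a symmetric formula for columns.

\begin{lemma}\label{L:conditional}
For every $x$, we have
$\sum_i|P_i(\cdot\,|\,x)-\sigma_{a(i)}(z(x))|_1\lesssim\lambda\eps N$.
\end{lemma}

\begin{proof}
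Let $a=a(i)$ and $z=z(x)$. If $\zeta_i\le1$, then
$|\delta_i^k|_1\lesssim1/N$, and Taylor's theorem gives
\[
H(x^{i\to k})-H(x)
=\lambda(N/n_a)\{\partial_{ak}G(z)-\partial_{ax_i}G(z)\}
+O(\lambda(\zeta_i+\eps)).
\]
So the $i$th summand is $O(\lambda(\zeta_i+\eps))$. This bound is trivial if
$\zeta_i>1$. Now use \eqref{E:zeta}.
\end{proof}

\begin{lemma}\label{L:residual}
$\E_\nu|r|_1\lesssim\sqrt{\lambda\eps}+\sqrt{(K+L)/N}$.
\end{lemma}

\begin{proof}
Fix $k$. Let $u_a=r_{ak}/\omega_a\in[-1,1]$ and
$s_i=\I(x_i=k)-P_i(k\,|\,x)$. By Lemma~\ref{L:conditional},
\[
\sum_ar_{ak}^2/\omega_a=\sum_in_{a(i)}^{-1}\,u_{a(i)}s_i+O(\lambda\eps).
\]
Relabeling a site $i$ of class $a$ changes $u_a$ by
$O(1/(n_a\omega_a)+\lambda/N)$, so we may replace $u_a$ by $\E_iu_a$ at that
cost. Since $\E_is_i=0$,
\[
|\E_i[s_i\varphi^2]|=|\E_i[s_i(\varphi^2-(\E_i\varphi)^2)]|
\le2(\Var_i\varphi)^{1/2}(\E_i\varphi^2)^{1/2}.
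\]
Hence
$|\E_\nu[u_as_i]|\lesssim1/(n_a\omega_a)+\lambda/N+\cE_i(\varphi)^{1/2}$.
Summing over sites,
\[
\E_\nu\sum_a\frac{r_{ak}^2}{\omega_a}
\lesssim\frac{K+L}N+\frac\lambda N+\sqrt{\frac{\cE(\varphi)}N}+\lambda\eps
\lesssim\frac{K+L}N+\lambda\eps,
\]
because $\cE(\varphi)\lesssim\lambda$ and $\eps\ge N^{-1/2}$. Apply the
Cauchy--Schwarz inequality with $\sum_a\omega_a=2$, and sum over $k$.
\end{proof}

If $y=\max_{k'}\partial_{ak'}G-\partial_{ak}G$, then
$\sigma_{ak}y\le ye^{-\lambda y}\le1/\lambda$. Therefore
\begin{equation}\label{E:gamma1}
\Gamma_1\lesssim1/\lambda+|r|_1.
\end{equation}

\subsubsection{Second-order conditions}

For $\xi\in[-1,1]^{(K+L)\times R}$, define a direction $w_\xi(z)$ and its
curvature by
\[
w_\xi(z)_{a\cdot}=\omega_a\,v(z_{a\cdot}/\omega_a;\,\xi_{a\cdot}),\qquad
\Theta_\xi(z)=\nabla^2G(z)[w_\xi(z),w_\xi(z)].
\]
Every direction $w$ in the definition of $\Gamma_2$ equals $w_\xi(z)$ for
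$\xi_{ak}=w_{ak}/z_{ak}$, with $0/0=0$. So $\Gamma_2\le\max_\xi\Theta_\xi$. The
function $\Theta_\xi(z)$ is $O(1)$-Lipschitz in $z$ for the $\ell_1$ norm, and
in $\xi$ for the maximum norm.

We apply Lemma~\ref{L:saddle} with $\xi_i=\xi_{a(i)\cdot}$. We take $I$ to be
the set of rows and columns of $Y$ whose sum of squares is at most $\eps N^2$.
Since $\|Y\|_F^2\le\eps^2N^3$, at most $2\eps N$ sites lie outside $I$.

\begin{lemma}\label{L:expansion}
For every $x$ and $\xi$, with $z=z(x)$,
\[
\sum_{i\ne j\in I}|J_{ij}|^2\lesssim\lambda^2\eps N,\qquad
\frac1{\lambda N}\sum_{i\ne j\in I}Q_{ij}
=\Theta_\xi(z)+O(\lambda\eps+|r(z)|_1).
\]
\end{lemma}

\begin{proof}
We have $S(x^{i\to k,j\to l})-S(x)=\delta_i^k+\delta_j^l+\delta_{ij}^{kl}$. For
a row $i$ and a column $j$,
\[
\delta_{ij}^{kl}=\delta_{ji}^{lk}
=(mn)^{-1}\big(0,\ 0,\ Y_{ij}(e_k-e_{x_i})(e_l-e_{x_j})^T\big).
\]
For two rows or two columns, $\delta_{ij}^{kl}=0$. Let $y_{ij}$ be the absolute
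value of the entry of $Y$ that joins sites $i$ and $j$, or zero if there is
none.

Put $\beta_i=1+|b_i|_1$ and $\kappa_{ij}=(y_{ij}+\beta_i\beta_j)/N^2$. By
\eqref{E:zeta}, $\sum_i\beta_i\lesssim N$. For $i\in I$, the Cauchy--Schwarz
inequality gives $\beta_i\lesssim(\eps N)^{1/2}$. It follows that
\begin{equation}\label{E:sums}
\sum_{i\in I}\beta_i^2\lesssim\eps^{1/2}N^{3/2},\qquad
\sum_{i,j\in I}\kappa_{ij}\lesssim\eps N^{1/2},\qquad
\sum_{i,j\in I}\kappa_{ij}^2\lesssim\eps/N.
\end{equation}
For $i,j\in I$, all three increments are $O((\eps/N)^{1/2})$. Taylor's theorem,
with derivatives evaluated at $S(x)$, gives
\[
\frac{J_{ij}(x)_{kl}}{\lambda N}
=\nabla\Psi\cdot\delta_{ij}^{kl}+\nabla^2\Psi[\delta_i^k,\delta_j^l]
+O\big(\kappa_{ij}(\eps/N)^{1/2}\big).
\]
All the points involved lie in the cube of (C1). Thus
$|J_{ij}|\lesssim\lambda N\kappa_{ij}$, and the first claim follows from
\eqref{E:sums}. The remainders sum to $O(\eps)$.

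Define $w=(U,V)$ by $w_{a\cdot}=n_a^{-1}\sum_{i\in I:\,a(i)=a}v_i$, and let
$\bar\delta_i=\sum_kv_{ik}\delta_i^k$. Since $v_i$ sums to zero,
$\bar\delta_i=m^{-1}(v_i,0,v_ib_i^T)$ for a row. By \eqref{E:zeta} and
\eqref{E:eps} respectively,
\begin{align*}
\sum_{i\in I}\bar\delta_i
&=(U^T\mathbf 1,\ V^T\mathbf 1,\ U^TMD+C^TMV)+O(\eps),\\
\sum_{i\ne j\in I}\sum_{k,l}v_{ik}v_{jl}\,\delta_{ij}^{kl}
&=(0,\ 0,\ 2U^TMV)+O(\eps).
\end{align*}
The leading terms are the first and second derivatives of $\bar S$ at $z$ in
the direction $w$. By \eqref{E:sums}, the missing diagonal terms
$\nabla^2\Psi[\bar\delta_i,\bar\delta_i]$ sum to
$O((\eps/N)^{1/2})=O(\eps)$. As $S(x)=\bar S(z)+O(\eps)$, the chain rule gives
\[
\frac1{\lambda N}\sum_{i\ne j\in I}Q_{ij}=\nabla^2G(z)[w,w]+O(\eps).
\]
Finally, Lemma~\ref{L:conditional}, the bound on the number of sites outside
$I$, and the Lipschitz property of $v$ give
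$|w-w_\xi(z)|_1\lesssim\lambda\eps+|r(z)|_1$.
\end{proof}

Lemmas~\ref{L:saddle} and~\ref{L:expansion} show that, for every $\xi$ and
$\psi$,
\begin{equation}\label{E:fixed}
\E_\pi[\psi^2\Theta_\xi]\lesssim
\E_\pi\big[\psi^2(1/\lambda+\lambda\eps+|r|_1)\big]+\cE(\psi)/\lambda.
\end{equation}
The direction of greatest curvature depends on the state. We handle this with a
partition of unity, as in the IMS localization formula \cite{Simon}. Let $\Xi$
be the set of $\xi$ whose entries are multiples of $1/N$, so that
$\log|\Xi|\lesssim(K+L)\log N$. Define $\chi_\xi>0$ by
\[
\chi_\xi(x)^2=\frac{\exp\{\sqrt N\,\Theta_\xi(z(x))\}}
{\sum_{\xi'\in\Xi}\exp\{\sqrt N\,\Theta_{\xi'}(z(x))\}}.
\]
The entropy of the weights $\chi_\xi^2$ is at most $\log|\Xi|$, so
\begin{equation}\label{E:softmax}
\Gamma_2\le\sum_{\xi\in\Xi}\chi_\xi^2\Theta_\xi+\frac{\log|\Xi|}{\sqrt N}+O(1/N).
\end{equation}
Let primes denote values at a labeling that differs from $x$ at one site. Each
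exponent changes by $O(N^{-1/2})$, so
$\sum_\xi(\chi_\xi-\chi_\xi')^2\lesssim1/N$. The identity
\[
\sum_\xi(\chi_\xi\varphi-\chi_\xi'\varphi')^2
=(\varphi-\varphi')^2+\varphi\varphi'\sum_\xi(\chi_\xi-\chi_\xi')^2
\]
then gives $\sum_\xi\cE(\chi_\xi\varphi)\le\cE(\varphi)+O(1)$. Take
$\psi=\chi_\xi\varphi$ in \eqref{E:fixed}, sum over $\xi$, and use
\eqref{E:softmax}. We obtain
\[
\E_\nu\Gamma_2\lesssim\frac1\lambda+\lambda\eps+\E_\nu|r|_1
+\frac{\cE(\varphi)}\lambda+\frac{(K+L)\log N}{\sqrt N}.
\]
With \eqref{E:gamma1} and Lemmas~\ref{L:dissipation} and~\ref{L:residual}, this
proves the theorem. \qed

\subsection{Proof of Theorem~\ref{T:consistency}}

\subsubsection{Population criterion}

Now $\Psi=\Psi_\tau$ and $R\ge R_0$. In this subsection, $O(\cdot)$ hides a
factor $R^C$ with $C$ absolute. Constants that depend on $f$, $c_f$ or $\mu_*$
are absorbed by enlarging $R_0$. Condition (C3) implies $K,L\le R^{1/10}$.

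\begin{proposition}\label{P:pure}
There is an absolute constant $A_1$ with the following property. Assume
(C2)--(C4) and $R\ge R_0$. Let $0<s\le R^{-A_1}$, and let $z\in\cZ$ satisfy
$\Gamma(z)\le s^4$. Then all label proportions lie in $(1/(2R),3/(2R))$, and
each column of $C$ and of $D$ has exactly one entry that is at least $s$.
\end{proposition}

\begin{proof}
Say that label $k$ \emph{contains} class $a$ if $z_{ak}\ge s$. Call $w$
\emph{admissible} if its rows sum to zero, its entries lie in $[-1,1]$, and
$w_{ak}=0$ unless $k$ contains $a$. Then $sw$ is allowed in the definition of
$\Gamma_2$, so
\begin{equation}\label{E:admissible}
\nabla^2G(z)[w,w]\le s^2\qquad\text{for every admissible }w.
\end{equation}
Each statement below about rows also holds for columns.

\emph{Step 1: the labels are balanced.} Put
\[
E_{kl}=\frac{(C^TMD)_{kl}}{\gamma(\hat p_k)\gamma(\hat q_l)},\qquad
\eta_{kl}=f'(E_{kl})+\frac{\tau kl}{R^2}.
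\]
Differentiation gives
\begin{equation}\label{E:gradient}
\begin{split}
\frac{\partial G}{\partial C_{ak}}={}&\sum_l\eta_{kl}(MD)_{al}
+\gamma'(\hat p_k)\sum_l\gamma(\hat q_l)\{f(E_{kl})-E_{kl}f'(E_{kl})\}\\
&-2R^{3/2}(\hat p_k-1/R).
\end{split}
\end{equation}
For $u\ge0$ we have $u\le\gamma(u)\le u+1/(2R)$. So $|E_{kl}|\le\mu_*$ and
$\sum_l\gamma(\hat q_l)\le3/2$. Also $|(MD)_{al}|\le\mu_*\hat q_l$. Hence the
first line of \eqref{E:gradient} is bounded by a constant $A_0$ that depends
only on $f$ and $\mu_*$.

Let $k$ be the largest row label. Some class has $C_{ak}\ge R^{-2}$, so
$\partial_{ak'}G-\partial_{ak}G\le R^2\Gamma_1\le1$ for every $k'$. Therefore
$\hat p_k-\hat p_{k'}\le(A_0+1)R^{-3/2}<1/(2R)$, which proves the first claim.
It follows that every label contains a class, that every class is contained in
at least $R^{9/10}/2$ labels, and that the floor $\gamma$ is inactive near $z$.

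Define the profile of row class $a$ by $\theta_{al}=(MD)_{al}/\hat q_l$. Then
$E_{kl}=\sum_aC_{ak}\theta_{al}/\hat p_k$ is an average of entries of $M$, so
$f''(E_{kl})\ge c_f$. For a direction $w=(U,0)$,
\begin{equation}\label{E:hessian}
\nabla^2G[w,w]=\sum_{k,l}\frac{\hat q_l}{\hat p_k}f''(E_{kl})
\Big\{\sum_aU_{ak}(\theta_{al}-E_{kl})\Big\}^2
-2R^{3/2}\sum_k\Big(\sum_aU_{ak}\Big)^2.
\end{equation}

\emph{Step 2: classes that share two labels have close profiles.} Suppose that
labels $k\ne k'$ both contain classes $a\ne a'$. The exchange
$U=(e_a-e_{a'})(e_k-e_{k'})^T$ is admissible and has zero column sums. By
\eqref{E:admissible} and \eqref{E:hessian},
\begin{equation}\label{E:twins}
\theta_{al}-\theta_{a'l}=O(s)\qquad\text{for all }l.
\end{equation}
Call a label \emph{mixed} if it contains two or more classes, and \emph{pure}
otherwise. Call it \emph{exceptional} if, for some two classes, it is the only
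label that contains both. Call the remaining labels \emph{ordinary}. There are
at most $K^2/2$ exceptional row labels. If an ordinary label $k$ contains $a$,
then \eqref{E:twins} holds for every other class $a'$ that it contains. So
\begin{equation}\label{E:ordinary}
E_{kl}=\theta_{al}+O(s)\qquad\text{for all }l.
\end{equation}

\emph{Step 3: at most $K^2$ row labels and $L^2$ column labels are mixed.}
Suppose first that $\tau\ge1/R$. It suffices to show that two ordinary labels
$k\ne k'$ cannot both contain classes $a\ne a'$. If they do, let $U$ be the
exchange from Step 2, and put $\alpha_b=\mu_{ab}-\mu_{a'b}$. Choose $b$ with
$|\alpha_b|\ge\Delta$ and labels $l\ne l'$ that contain $b$. Let
$V=e_b(e_l-e_{l'})^T$. By \eqref{E:gradient}, the derivative of $G$ in the
direction $U$ is $\sum_j(\eta_{kj}-\eta_{k'j})(\alpha^TD)_j$ throughout a
neighborhood of $z$. At $z$, we have $\alpha^TD=O(s)$ by \eqref{E:twins}, and
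$E_{kj}-E_{k'j}=O(s)$ by \eqref{E:ordinary}. Differentiating in the direction
$V$ therefore gives
\begin{align*}
\nabla^2G[(U,0),(0,V)]
&=\alpha_b(\eta_{kl}-\eta_{k'l}-\eta_{kl'}+\eta_{k'l'})+O(s)\\
&=\alpha_b\,\tau(k-k')(l-l')/R^2+O(s).
\end{align*}
If $A_1$ is large, this is at least $R^{-4}$ in absolute value. The curvature
along $(U,0)$ is nonnegative by \eqref{E:hessian}. The curvature along $(0,V)$
is at least $-R^{C_1}$ for an absolute $C_1\ge0$. For one choice of sign, the
admissible direction $(U,\pm R^{-4-C_1}V)$ thus has curvature at least
$R^{-8-C_1}$. This contradicts \eqref{E:admissible} if $A_1$ is large.

Suppose instead that $\Deq\ge R^{-1/10}$. Join two row classes if they share
two labels, and let $\cP$ be the partition into connected components. Define
$\cQ$ likewise. Take $a,a'$ in one cell of $\cP$, with $\alpha$ as above, and a
cell $\mathsf B\in\cQ$. Applying \eqref{E:twins} along a path gives
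$\alpha^TD=O(s)$. The classes contained in an ordinary column label all lie in
one cell. Let $\mathcal L$ be the set of ordinary column labels whose cell is
$\mathsf B$. The exceptional column labels have total proportion at most
$L^2/R$, so
\[
\sum_b\Big|\sum_{l\in\mathcal L}D_{bl}-q_b\I(b\in\mathsf B)\Big|\le L^2/R+LRs.
\]
Summing $(\alpha^TD)_l$ over $l\in\mathcal L$, we get
\[
\Big|\sum_{b\in\mathsf B}\alpha_bq_b\Big|\le2\mu_*L^2/R+O(s)<R^{-1/10}.
\]
The same holds with rows and columns exchanged. So $(\cP,\cQ)$ has defect less
than $\Deq$, and all its cells are singletons. Every mixed label is then
exceptional.

\emph{Step 4: no label is mixed.} By Steps 1 and 3, each class $a$ has
$R_a\ge R^{9/10}/4$ pure labels. Suppose that label $k$ contains $a\ne a'$.
Define $U$ by $U_{ak}=1$ and $U_{a'k}=-1$, by $U_{aj}=-1/R_a$ on the pure
labels $j$ of $a$, and by $U_{a'j}=1/R_{a'}$ on the pure labels $j$ of $a'$.
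Its other entries are zero. This direction is admissible, and the penalty term
in \eqref{E:hessian} is
\[
-2R^{3/2}(1/R_a+1/R_{a'})\ge-16R^{3/5}.
\]
Choose $b$ with $|\mu_{ab}-\mu_{a'b}|\ge\Delta$. For each pure label $l$ of
$b$, we have $\theta_{al}-\theta_{a'l}=\mu_{ab}-\mu_{a'b}+O(s)$, which is at
least $\Delta/2$ in absolute value. Also $\hat q_l/\hat p_k\ge1/3$. In the
first sum of \eqref{E:hessian}, keep only label $k$ and these labels $l$. The
curvature is then at least $c_fR^{7/10}/48-16R^{3/5}$, which exceeds one for
$R\ge R_0$. This contradicts \eqref{E:admissible}.
\end{proof}

\subsubsection{Consistency}

Since $\gamma\ge1/(4R)$ and $f'''$ is bounded, (C1) holds with $\Lambda$ equal
to an absolute power of $R$. We may assume that $\lambda\eps\le1$. For a
labeling $x$, put $s=(\Gamma(z(x))+\eps)^{1/4}$.

Suppose that $s\le R^{-A_2}$, where $A_2\ge A_1$ is a large absolute constant.
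By Proposition~\ref{P:pure}, each row label $k$ contains exactly one class
$a_k$, each column label $l$ contains exactly one class $b_l$, and every class
occurs. The sample block means satisfy
\[
B_{kl}/(\hat p_k\hat q_l)=\mu_{a_kb_l}+O(s+\eps),
\]
and the error here is less than $\Delta/4$. Two rows of this matrix are
therefore closer than $\Delta/2$ if their classes agree, and farther than
$\Delta/2$ otherwise. The same holds for columns. So single linkage groups the
labels by class, and $\err\le(K+L)Rs$.

If $s>R^{-A_2}$, then $\err\le2\le2R^{A_2}s$. In both cases $\err=O(s)$. The
theorem follows from Jensen's inequality and Theorem~\ref{T:transfer}, because
$(K+L)N^{-1/2}\log N=O(N^{-1/4})=O(\sqrt{\lambda\eps})$. \qed

\subsection{Proof of Corollary~\ref{C:sampling}}

We first show that $\E\,\eps=O((\rho N)^{-1/2})$. The cut norm bound is
standard; see \cite{GT}. Let $\Sigma^2=\sum_{i,j}\Var(W_{ij})=O(mn/\rho)$, and
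let $\iota_i$ be independent random signs. Symmetrization and contraction
\cite{LT} give, with $v$ ranging over $[-1,1]^n$,
\[
\E\max_v\sum_i|(Wv)_i|
\le\max_v\sum_i\E|(Wv)_i|+2\,\E\sum_j\Big|\sum_i\iota_iW_{ij}\Big|
\le(\sqrt m+2\sqrt n)\,\Sigma.
\]
Also $\E\|Y\|_F^2\le mn\mu_*^2+\Sigma^2$. This proves the claim. For a
symmetric adjacency matrix, apply the same bound to each triangle; the diagonal
adds only $O(1/N)$ to $\eps$.

Now apply Theorem~\ref{T:consistency} conditionally on $X$. By Jensen's
inequality,
\[
\E\,\err=O\Big(R^A\big\{(\rho N)^{-1/6}+N^2/T\big\}^{1/4}\Big).
\]
Part (i) follows, and so does part (ii) with $c_0=1/(24(A+1))$. \qed

\subsection{Proof of Theorem~\ref{T:trap}}

Choose an equitable pair $(\cP,\cQ)$ with the fewest cells. It is nontrivial.
For cells $\mathsf A$ and $\mathsf B$, let $p_{\mathsf A}$ and $q_{\mathsf B}$
be their total proportions, and let $\bar\mu_{\mathsf{AB}}$ be the weighted
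average of $M$ over $\mathsf A\times\mathsf B$. The matrix
$[\bar\mu_{\mathsf{AB}}]$ has distinct rows and distinct columns. Otherwise we
could merge two cells and keep the pair equitable.

Divide the row labels among the cells, giving $R_{\mathsf A}$ labels to
$\mathsf A$, where $|R_{\mathsf A}-Rp_{\mathsf A}|<1$. Do the same for columns.
A label is \emph{native} to the classes and sites of its cell, and
\emph{foreign} to the others. Let $z^\circ$ spread each class evenly over its
native labels. Its label proportions are $1/R+O(R^{-2})$, so the floor is
inactive near $z^\circ$.

\emph{Foreign labels are costly.} Let $a\in\mathsf A$, and let $k$ be native to
$\mathsf A'$. By \eqref{E:gradient} and equitability,
\[
\partial_{ak}G(z^\circ)=\sum_{\mathsf B}q_{\mathsf B}
\big\{f(\bar\mu_{\mathsf{A'B}})
+f'(\bar\mu_{\mathsf{A'B}})(\bar\mu_{\mathsf{AB}}-\bar\mu_{\mathsf{A'B}})\big\}
+O(R^{-1/2}).
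\]
By strict convexity, $\mathsf A'=\mathsf A$ is the unique maximizer of the sum,
with a margin that does not depend on $R$. Fix $R$ large. From now on,
constants may depend on $R$. There is $c_1>0$ such that, in a neighborhood of
$z^\circ$ and for every class, each native partial derivative exceeds each
foreign one by at least $c_1$.

\emph{Native moves gain only at fourth order.} Let $z\in\cZ$ be close to
$z^\circ$ and have the same support. Let $k$ and $l$ be native to $\mathsf A$
and $\mathsf B$. Write
$C_{\cdot k}/\hat p_k=p\,\I_{\mathsf A}/p_{\mathsf A}+u_k$ and
$D_{\cdot l}/\hat q_l=q\,\I_{\mathsf B}/q_{\mathsf B}+v_l$. The vectors $u_k$
and $v_l$ are supported on their cells, sum to zero, and are
$O(|z-z^\circ|_1)$. Equitability gives
$E_{kl}=\bar\mu_{\mathsf{AB}}+u_k^TMv_l$. The average of $E_{kl}$ over the
labels of these two cells, with weights $\hat p_k\hat q_l$, is
$\bar\mu_{\mathsf{AB}}$. So the linear term in the expansion of $f$ about
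$\bar\mu_{\mathsf{AB}}$ cancels. The balance penalty is smallest when the
labels of each cell have equal sizes, as they do at $z^\circ$. Hence
\begin{equation}\label{E:quartic}
G(z)\le G(z^\circ)+O(|z-z^\circ|_1^4).
\end{equation}

\emph{The barrier.} Let $r=(c_2/\lambda)^{1/2}$, with $c_2>0$ to be chosen.
Then $\eps=o(r^4)$. Let $\mathcal S$ be the set of labelings $y$ with
$r\le|z(y)-z^\circ|_1\le2r$, and let $\kappa(y)$ be the number of sites with
foreign labels. For $y\in\mathcal S$, moving these sites to native labels keeps
$z$ within $O(r)$ of $z^\circ$, and increases $G$ by at least
$c_1\kappa(y)/N$. Rescaling the rows of $z$ to have sums $(p,q)$ changes it by
$O(\eps)$. So \eqref{E:quartic} gives, for large $N$,
\begin{equation}\label{E:shell}
\Psi_0(S(y))\le G(z^\circ)-c_1\kappa(y)/N+C_2r^4,
\end{equation}
where $C_2$ does not depend on $c_2$.

Let $x_0$ be uniform on the $Z_0$ labelings with $\kappa=0$. Then
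$z(x_0)=z^\circ+O_P(\eps)$. So the event $\mathcal A$ that
$|z(x_0)-z^\circ|_1<r$ and $\Psi_0(S(x_0))\ge G(z^\circ)-r^4$ has probability
tending to one. By reversibility, the $t$-step transition probabilities satisfy
$P^t(x,y)=P^t(y,x)e^{H(y)-H(x)}$. Summing over $x$ and using \eqref{E:shell},
we get, for every $t$,
\[
\Pr(\mathcal A,\ x_t\in\mathcal S)
\le e^{(C_2+1)\lambda Nr^4}\,Z_0^{-1}\sum_{y\in\mathcal S}e^{-c_1\lambda\kappa(y)}.
\]
Let $\Pi$ be the product distribution proportional to $e^{-c_1\lambda\kappa}$.
Its normalizing constant is at most
$Z_0(1+Re^{-c_1\lambda})^N=Z_0e^{o(N/\lambda)}$. Under $\Pi$, the mean of $z$
is $z^\circ+o(r)$. Hoeffding's inequality gives
$\Pi(\mathcal S)=O(e^{-c_3Nr^2})$, where $c_3>0$ does not depend on $c_2$.
Therefore
\[
\Pr(\mathcal A,\ x_t\in\mathcal S)
\le\exp\big[(N/\lambda)\{(C_2+1)c_2^2-c_3c_2+o(1)\}\big].
\]
Take $c_2=c_3/(2C_2+2)$. The bound is then at most $e^{-2c_*N/\lambda}$ for
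some $c_*>0$ and all large $N$.

One update moves $z$ by $O(1/N)=o(r)$, so the search cannot reach distance $r$
from $z^\circ$ without visiting $\mathcal S$. By a union bound, with
probability tending to one it stays within distance $r$ for all
$t\le e^{c_*N/\lambda}$. Some cell has two classes, and $z^\circ$ spreads both
evenly over the same labels. Any merging therefore has $\err$ at least the
smaller of their two proportions, minus $o(1)$. Decreasing $c_*$ if necessary
proves the first claim.

If $Mq$ and $M^Tp$ are constant, then $\cP$ and $\cQ$ each have one cell. Every
label is then native, and $x_0$ is uniform over all labelings. \qed

\end{document}
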